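\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{When cooperative visual-inertial structure from motion with unknown biases has an exact closed-form solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies two agents that carry biased accelerometers and gyroscopes and observe only each other. Their relative state and their biases are known to be observable, but the known exact closed-form solutions need calibrated gyroscopes. We determine when the entire state can be obtained in closed form. The measurements are noise-free, the inertial signals are given in continuous time and the biases are constant. A closed form is any fixed number of integrations of the inertial signals and of locally Lipschitz operations. Each of finitely many camera frames provides the bearing and its first $r$ time derivatives.

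First, for generic motion and sufficiently many frames, a closed form exists if and only if $r\ge1$ with two synchronized cameras, $r\ge4$ with a single camera, and $r\ge9$ with a linear camera. With two cameras it consists of two linear systems, in $17$ and $12$ unknowns, and it is exact for biases of any size. Second, with bearings alone, no closed form gives the absolute scale or a gyroscope bias on any open set of states and motions. This also holds for a single agent that observes point features. Finally, we find the cost of the missing closed form. With bearings alone and a fixed number $k$ of messages, the agents need $L^{4^k/(4^k-3^k)}$ bits, up to logarithmic factors, to obtain $L$ binary digits of their distance. This exponent is attained near every state and motion at which the observability matrix has full rank.
\end{abstract}

\tableofcontents

\section{Introduction}

Filters and optimization methods for visual-inertial sensor fusion must be started near the true state. This has motivated the search for solutions that express the state directly in terms of the measurements. For a single agent with a calibrated gyroscope, such solutions were found in \cite{TRO12,IJCV14}. They are very sensitive to the gyroscope bias \cite{Kai17}. This bias is therefore estimated by iteration \cite{Kai17}, by linearizing the integrated measurements \cite{For17}, or by formulas that rely on a small-rotation approximation \cite{Cer25}.

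Martinelli \cite{M18} considered the cooperative case, in which two agents see each other and nothing else. He showed that $21$ quantities are observable: the relative position, velocity and orientation, and the twelve bias components. This holds with two cameras, with a single camera, and even with a linear camera, which provides only an azimuth. His closed-form solution gives the first nine quantities when the biases are known. The gyroscope biases are found by local minimization of a non-convex function, and the accelerometer biases and the linear camera are left as future work. The solution and its singularities were further studied in \cite{MOM19,MRO20,M20}. A recent observer for the same system also assumes unbiased sensors \cite{Mel26}.

This leaves the following questions: {\it Can the entire observable state be obtained exactly in closed form? If not, what additional measurement makes it possible, and what is the cost of doing without?}

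The system is defined in section \ref{SecSystem} and the answers are stated in section \ref{SecResults}. They concern the noise-free continuous-time model of \cite{M18}. With bearings at finitely many instants, there is no closed form for the scale or for the gyroscope biases. For generic motion and enough frames, a closed form appears exactly when each frame also provides one derivative of the bearing with two cameras, four with a single camera, or nine with a linear camera. Thus the three sensor configurations, which have the same observable state, differ in their resolvability.

Section \ref{SecCFS} gives the solutions. Ljung and Glad \cite{LG94} showed that globally identifiable parameters satisfy linear equations in sufficiently many derivatives of the inputs and outputs. We use the same idea of elimination, and we determine how many derivatives are needed.

Section \ref{SecLimit} proves the impossibility. It would not be enough to show that a finite summary of the inertial signals cannot reproduce their integrals for all biases. A solution may use the images while it integrates, it may integrate again with what it has learned, and it needs to be correct only on consistent data, which are heavily overdetermined. We handle all of this by bounding the number of bits that two parties must exchange. Section \ref{SecUpper} gives a method that attains the bound, up to logarithmic factors, when the observability matrix has full rank.

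Communication bounds for continuous problems go back to Abelson \cite{Abe80}. The closest result we know is that of Luo and Tsitsiklis \cite{LT91}, who count the real messages needed to find a root of the sum of two polynomials. Our induction over the messages is in the spirit of pointer chasing \cite{NW93}. The generation of polynomials in the bias by Lie brackets is borrowed from ensemble control \cite{LK09}, and appendix \ref{AppSpread} proves the quantitative version that we need.

\section{The system}\label{SecSystem}

The two agents move in uniform gravity. As in \cite{M18}, we use the following notation:
\begin{itemize}
\item $R$ and $V$ are the relative position and velocity of the second agent, in the frame of the first;
\item $O\in SO(3)$ converts coordinates in the second frame into coordinates in the first;
\item $\Omega^i$ and $A^i$ are the true angular speed and the true acceleration, including gravity, of agent $i$ in its own frame;
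\item $B^i=(B^i_\Omega,B^i_A)$ is its constant bias, and $u^i=(\omega^i,a^i)=(\Omega^i,A^i)+B^i$ is its inertial \emph{record}.
\end{itemize}
We write $[\omega]_\times v=\omega\times v$. For $w=(\omega,a)\in\RR^6$ we define the $5\times5$ matrices
\[
S=\begin{bmatrix}O&V&R\\0&1&0\\0&0&1\end{bmatrix},\qquad
\hat w=\begin{bmatrix}[\omega]_\times&a&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
N=\begin{bmatrix}0&0&0\\0&0&1\\0&0&0\end{bmatrix}.
\]
The matrices $S$ form a group $G$ of dimension $9$, with Lie algebra $\mathfrak g$. The dynamics are
\[
\dot S=-U_1S+SU_2,\qquad U_i=N+\hat u^i-\hat B^i .
\]
The camera frames are taken at fixed times $t_1<\dots<t_n$, $n\ge2$, and we set $S_j=S(t_j)$. The \emph{increment} $\Gamma^i_j$ is the value at $t_{j+1}$ of the solution of $\dot\Gamma=\Gamma U_i$, $\Gamma(t_j)=I$. Then
\begin{equation}\label{EqIncr}
\Gamma^1_jS_{j+1}=S_j\Gamma^2_j .
\end{equation}
An increment over a time $t$ belongs to the coset $Ge^{tN}$. On these cosets we use the volume $dO\,dV\,dR$, which is preserved by left multiplication, right multiplication and inversion.

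We consider three camera configurations:
\begin{itemize}
\item \emph{two synchronized cameras}, with outputs $\mu^1=R/|R|$ and $\mu^2=-O^TR/|R|$;
\item a \emph{single camera}, with output $h=(R_x/R_z,\,R_y/R_z)$;
\item a \emph{linear camera}, with output $h=R_x/R_z$.
\end{itemize}
The denominators are assumed nonzero at the frames. The records are piecewise smooth on $[t_1,t_n]$ and smooth near the frames. The \emph{frame data of order $r$}, denoted by $y$, are the values and the first $r$ derivatives of the camera outputs and of the records at $t_1,\dots,t_n$. The setting of \cite{M18} is $r=0$.

The \emph{state} is $X=(S_1,B^1,B^2)$, of dimension $21$. A \emph{scenario} is a state together with two records. Its $\delta$-neighborhood consists of the scenarios whose state, records (in the uniform norm) and first $r$ derivatives of the records at the frames differ from its own by at most $\delta$.

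A property holds \emph{for generic motion} if, for every value of the biases, it holds outside the zero set of a nonzero analytic function of $(S_1,u^1,u^2)$. Here analytic means analytic on every finite-dimensional space of records. Note that the values of $S$ and of finitely many derivatives of the records can be prescribed independently at different frames, by interpolating positions and attitudes with smooth curves.

\section{Resolvability in closed form}\label{SecResults}

\subsection{The threshold}

A \emph{closed form} is a fixed finite sequence of steps acting on a finite vector of real numbers, the memory, which initially contains $y$. Each step does one of the following:
\begin{itemize}
\item it applies a locally Lipschitz function to the memory;
\item it integrates a differential equation $\dot z=\psi(t,z,u^1(t),u^2(t))$ for the memory $z$, forward or backward over a fixed subinterval of $[t_1,t_n]$. Here $\psi$ is piecewise continuous in $t$ and locally Lipschitz in the other arguments, uniformly in $t$.
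\end{itemize}
The functions need only be defined on open sets. A closed form \emph{gives} a quantity near a scenario if it returns its exact value throughout some neighborhood of that scenario.

This definition is deliberately broad. It allows full-rank least-squares problems, simple roots of polynomial systems and Kalman filters. It also allows any fixed number of Gauss--Newton steps, each with a new integration of the records.

\begin{theorem}\label{ThmThreshold}
Let $r^*=1$ for two synchronized cameras, $r^*=4$ for a single camera and $r^*=9$ for a linear camera.
\begin{itemize}
\item[(a)] If $r\ge r^*$ and $n$ is sufficiently large, there is a closed form that gives the entire state, for all biases and generic motion. It solves two linear systems and needs no initial guess. With two cameras, $n\ge17$ suffices and the systems have $17$ and $12$ unknowns.
\item[(b)] If $r<r^*$, then for every $n$ and generic motion, no closed form gives any component of a gyroscope bias near the scenario. If $r=0$, this holds near every scenario, and it also holds for the distance $|R(t_1)|$.
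\end{itemize}
\end{theorem}

\subsection{The cost below the threshold}

Let two players know $y$ exactly, and let the records be divided between them in one of two ways:
\begin{itemize}
\item \emph{by agent}: player $i$ has $u^i$;
\item \emph{by time}: player 1 has both records on the first half of every interval $[t_j,t_{j+1}]$, and player 2 has them on the second half.
\end{itemize}
In a \emph{$k$-message protocol} the players alternately send $k$ binary messages, whose lengths are fixed in advance. The receiver of the last message announces the result. The players may perform arbitrary measurable computations and may share random numbers. We set
\[
\gamma_k=\frac{1}{1-(3/4)^k}=\frac{4^k}{4^k-3^k},\qquad \gamma_1=4,\quad\gamma_2=\frac{16}7,\quad\gamma_3=\frac{64}{37},\ \dots
\]

We call a scenario \emph{free} if, at every frame, the map from $S_j$ to the camera outputs and their first $r$ derivatives is a submersion, with the records and biases held fixed. We call it \emph{regular} if the differential of $X\mapsto y$, with the records held fixed, has rank $21$. This differential is the observability matrix.

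\begin{theorem}\label{ThmCost}
Fix a scenario and $k\ge1$.
\begin{itemize}
\item[(a)] Suppose that the scenario is free, and let $\delta>0$. Let $\varphi$ be a component of a gyroscope bias. If $r=0$, $\varphi$ may also be $|R(t_1)|$. There is $c>0$ such that the following holds for large $L$ and for both divisions of the records. A $k$-message protocol that, on every scenario of the $\delta$-neighborhood, returns $\varphi$ within $2^{-L}$ with probability at least $1/2$, sends at least $c\,(L/\log^4L)^{\gamma_k}$ bits.
\item[(b)] Suppose that the scenario is regular, that $\delta$ is small, and that the records are divided by agent. Then a deterministic $k$-message protocol with $O(L^{\gamma_k})$ bits returns $X$ within $2^{-L}$ on the $\delta$-neighborhood.
\end{itemize}
\end{theorem}

For comparison, when the gyroscope biases are known, one message of $O(L)$ bits suffices in (b). The numbers $r^*$ come from the next lemma, which is proved in appendix \ref{AppRank}.

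\begin{lemma}\label{LemRank}
(i) If $r=0$, every scenario is free. If $r<r^*$, the scenario is free for generic motion.

(ii) For a single or a linear camera, let $H\in\RR^{10}$ consist of $h$ and its first $r^*$ derivatives at one instant. It is a rational function of $S$, of the true inertial signals and of their derivatives. For every nonzero $e\in\RR^6$, the following ten vectors are generically independent: the nine derivatives of $H$ with respect to $S$, and its derivative with respect to $(\Omega^1,\Omega^2)$ in the direction $e$.
\end{lemma}

\section{Closed-form solution}\label{SecCFS}

This section proves theorem \ref{ThmThreshold}(a). We may assume $r=r^*$. We first describe the solution and then justify it.

\subsection{The solution}

\subsubsection{Gyroscope biases with two cameras}

At each frame compute
\[
P^i=I-\mu^i\mu^{iT},\qquad z^i=\mu^i\times\dot\mu^i+P^i\omega^i\qquad(i=1,2).
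\]
Each frame provides one linear equation:
\begin{equation}\label{EqTwo}
2z^1\!\cdot B^1_\Omega-2z^2\!\cdot B^2_\Omega+\mu^{1T}Q_1\mu^1-\mu^{2T}Q_2\mu^2+\kappa=|z^1|^2-|z^2|^2 .
\end{equation}
The $17$ unknowns are the two gyroscope biases, two symmetric traceless matrices $Q_1,Q_2$ and a scalar $\kappa$. With $\sigma^i=z^i-P^iB^i_\Omega$, the orientation at the frame is then
\begin{equation}\label{EqO}
O=[\mu^1,\ \sigma^1,\ \mu^1\times\sigma^1]\;[-\mu^2,\ \sigma^2,\ -\mu^2\times\sigma^2]^{-1}.
\end{equation}

\subsubsection{Gyroscope biases with a single or a linear camera}

Section \ref{SubElim} defines polynomials $F,F_1,\dots,F_m$ that depend only on the type of camera. The data $y_j$ of each frame provide one linear equation:
\begin{equation}\label{EqOne}
\sum_{l=1}^m F_l(y_j)\,x_l=F(y_j).
\end{equation}
The first six unknowns are the gyroscope biases. We do not expand these polynomials. They serve to locate the threshold, and we do not propose (\ref{EqOne}) as a numerical method.

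\subsubsection{The rest of the state}

Integrate $\dot M^i=M^i[\omega^i-B^i_\Omega]_\times$ from $M^i(t_1)=I$, and compute
\[
\Delta_j=t_j-t_1,\qquad \beta^i_j=\int_{t_1}^{t_j}(t_j-t)M^ia^i\,dt,\qquad \Theta^i_j=\int_{t_1}^{t_j}(t_j-t)M^i\,dt .
\]
Every camera configuration provides the vector $(R_z,0,-R_x)^T$ at $t_j$, up to a factor. Let $\nu_j$ be its image under $M^1(t_j)$. Writing $R_1,V_1,O_1$ for the components of $S_1$, each frame provides the equation
\begin{equation}\label{EqRest}
\nu_j\cdot\big(R_1+\Delta_jV_1+\Theta^1_jB^1_A+O_1\beta^2_j-O_1\Theta^2_jB^2_A\big)=\nu_j\cdot\beta^1_j .
\end{equation}
With two cameras $O_1$ is already known, and (\ref{EqRest}) is linear in $12$ unknowns. Otherwise it is linear in $45$ unknowns: $R_1$, $V_1$, $B^1_A$, the entries of $O_1$ and the products $Z_{abc}=(O_1)_{ab}(B^2_A)_c$. In that case $(B^2_A)_c=\frac13\sum_{a,b}(O_1)_{ab}Z_{abc}$. This last system extends the one in \cite{M18}, with the accelerometer biases treated as in \cite{TRO12}.

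\subsection{Analytic derivation}

We must show that the equations hold and that the systems have full column rank. After rescaling the rows, their minors are analytic in $(S_1,u^1,u^2)$. It is therefore enough to find, for each value of the biases, one motion with full rank.

\subsubsection{Two cameras}

Let $\sigma^1=R\times V/|R|^2$ and $\sigma^2=O^T\sigma^1$. These are the angular speed of the line of sight, expressed in the two frames. From $\dot R=-\Omega^1\times R+V$, and the same equation with the agents exchanged, we get $\mu^i\times\dot\mu^i+P^i\Omega^i=\sigma^i$. Hence $z^i=\sigma^i+P^iB^i_\Omega$.

Expanding $|\sigma^1|^2=|\sigma^2|^2$ gives (\ref{EqTwo}), with
\[
Q_i=B^i_\Omega B^{iT}_\Omega-\tfrac13|B^i_\Omega|^2I,\qquad \kappa=\tfrac23\big(|B^2_\Omega|^2-|B^1_\Omega|^2\big).
\]
Equation (\ref{EqO}) holds whenever $\sigma^1\ne0$.

At a frame, the unit vectors $\mu^i$ and the vectors $\sigma^i\perp\mu^i$ are arbitrary, subject to $|\sigma^1|=|\sigma^2|$. Suppose that the left side of (\ref{EqTwo}) vanishes for all of them when the unknowns take the values $(b_1,b_2,Q_1,Q_2,\kappa)$. Changing the sign of $\sigma^i$ shows that $b_i\cdot\sigma^i=0$ always, so $b_i=0$. Each $\mu^{iT}Q_i\mu^i$ is then constant on the sphere. Since $Q_i$ is traceless, $Q_i=0$, and finally $\kappa=0$. The possible rows thus span $\RR^{17}$, and $17$ frames can be chosen with independent rows.

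\subsubsection{Single camera and linear camera}\label{SubElim}

First set the biases to zero, and let $v$ collect the inertial signals and their first $r^*$ derivatives at a frame. By lemma \ref{LemRank}(ii), the rational map $(S,v)\mapsto(H(S,v),v)$ has generic rank one less than the dimension of its target. Its domain is irreducible. Hence the real polynomials vanishing on its image form a prime ideal of height one, which is generated by one polynomial $F$. This polynomial can be computed once and for all by elimination.

The image is invariant under a rescaling of time. So $F$ is homogeneous when the $l$th derivatives of $h$, $\Omega^i$ and $A^i$ have weights $l$, $l+1$ and $l+2$.

Let $F_1,\dots,F_6$ be the partial derivatives of $F$ with respect to $(\Omega^1,\Omega^2)$. We claim that they are linearly independent. The gradient of $F$ does not vanish identically on the image, because its entries have lower degree than $F$. On the image $\partial_vF=-\partial_HF\,\partial_vH$, so $\partial_HF$ is generically nonzero there. If $\sum_{l\le6}e_lF_l=0$ with $e\neq0$, differentiating $F(H(S,v),v)=0$ shows that $\partial_HF$ annihilates the ten vectors of lemma \ref{LemRank}(ii). This is a contradiction.

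Now consider all the other partial derivatives of $F$, of any positive order, with respect to the twelve variables $\Omega^i,A^i$. Let $F_7,\dots,F_m$ be a basis of their span. They have lower weight than $F_1,\dots,F_6$, so $F_1,\dots,F_m$ are independent.

A bias translates only these twelve variables. Writing $y_j-B$ for the data with the biases removed, Taylor's formula gives
\[
0=F(y_j-B)=F(y_j)-\sum_{l=1}^m x_lF_l(y_j).
\]
Here the $x_l$ depend only on the biases, and $(x_1,\dots,x_6)=(B^1_\Omega,B^2_\Omega)$. This is (\ref{EqOne}).

A nonzero combination of the $F_l$ cannot vanish on all frame data with the given biases. If it did, it would be divisible by $F(\,\cdot-B)$, which has higher degree. Therefore $m$ frames can be chosen with independent rows.

\subsubsection{The rest of the state}

The vector $\xi=M^1R$ satisfies $\ddot\xi=O_1M^2(a^2-B^2_A)-M^1(a^1-B^1_A)$, with $\xi(t_1)=R_1$ and $\dot\xi(t_1)=V_1$. Integrating twice and using $\nu_j\cdot\xi(t_j)=0$ gives (\ref{EqRest}).

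We build a motion of full rank one interval at a time. Given the motion up to $t_{j-1}$, we can hold each $M^i$ at an arbitrary rotation for almost all of $[t_{j-1},t_j]$. Independently of this, we can choose $\beta^2_j$ through $a^2$. We can also choose the direction of $\nu_j$, through $a^1$ and the final value of $M^1$.

The affine span of $SO(3)$ is the space of all $3\times3$ matrices. So a vector of unknowns is annihilated by every possible $j$th row only if $R_1+\Delta_jV_1=0$ and all its other entries vanish. For different $j$, these subspaces intersect trivially. Hence every frame, with at most one exception, can be made to reduce the kernel until it is zero. It follows that $13$ frames suffice with two cameras, and $46$ otherwise. This completes the proof of theorem \ref{ThmThreshold}(a).

\section{Limitations of every closed-form solution}\label{SecLimit}

We first deduce theorem \ref{ThmThreshold}(b) from theorem \ref{ThmCost}(a), and then prove the latter. Logarithms are in base $2$, and $C$ denotes constants that do not depend on $L$.

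\subsection{From a closed form to a protocol}\label{SubReduce}

Suppose that a closed form gives $\varphi$ near a free scenario. On that scenario, each step visits a compact subset of its domain. By Gronwall's inequality, on a small neighborhood the memory remains bounded, and a small error $\varepsilon$ in the memory changes the result by at most $C\varepsilon$.

Divide the records by time. The players carry out each integration in turn. At the end of each half interval, one of them sends the memory to the other, rounded to $L+C$ binary places. This is a protocol with accuracy $2^{-L}$, a fixed number $k$ of messages and $O(L)$ bits. Since $\gamma_k>1$, it contradicts theorem \ref{ThmCost}(a). Together with lemma \ref{LemRank}(i), this proves theorem \ref{ThmThreshold}(b).

\subsection{States with the same frame data}

In each interval $[t_j,t_{j+1}]$ choose two short subintervals, called \emph{slots}, on which the records are continuous. The slot of $u^1$ lies inside the first half and the slot of $u^2$ inside the second half. On each slot, replace the corresponding record by one of its values there. If the slots are short, the new scenario is free and lies in the $\delta/2$-neighborhood. We take it as the reference.

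From now on, $u^i$ varies only on its own slots, by at most $\delta/2$. Denote its restriction to these slots by $p_i$. Under both divisions of the records, $p_i$ is the private input of player $i$.

For $\tau$ in a small cube $T=[0,\rho]^3$, $\rho\le1$, add $\tau$ to both gyroscope biases. Since the scenario is free, the implicit function theorem gives smooth functions $S_j(\tau)$, equal to the reference values at $\tau=0$, for which $y$ does not change. If $r=0$ and $\varphi$ is the distance, we choose them explicitly: we multiply $R(t_1)$ by $1+\tau_x$ and leave everything else fixed. In all cases $\varphi$, as a function of $\tau$, has nonzero gradient at $0$. Thus, for small $\rho$,
\begin{equation}\label{EqSlab}
\big|\{\tau\in T:\ |\varphi(\tau)-s|\le\varepsilon\}\big|\le C\varepsilon\qquad(s\in\RR,\ \varepsilon>0).
\end{equation}
Here $|\cdot|$, and $d\tau$ below, refer to the uniform probability measure on $T$.

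With the increments computed for these biases, define
\[
\Phi_1(p_1,\tau)=\big(\Gamma^1_jS_{j+1}(\tau)\big)_{j<n},\qquad \Phi_2(p_2,\tau)=\big(S_j(\tau)\Gamma^2_j\big)_{j<n}.
\]
Both maps take values in the same product $\mathcal G$ of cosets. By (\ref{EqIncr}), whenever
\begin{equation}\label{EqMatch}
\Phi_1(p_1,\tau)=\Phi_2(p_2,\tau),
\end{equation}
the triple $(\tau,p_1,p_2)$ defines a scenario in the $\delta$-neighborhood whose frame data are those of the reference.

\subsection{Random records}

We need records whose increments, at many different biases, are jointly unpredictable. Let $d,\Lambda\ge1$ be integers. A \emph{grid} is a family of $K=d^3$ points of $T$ of the form
\[
(x_i,\ y_{ij},\ z_{ijl}),\qquad 1\le i,j,l\le d .
\]
Two coordinates of the same letter are \emph{siblings} if they differ only in their last index. The grid is \emph{separated} if any two siblings differ by at least $\rho2^{-\Lambda}/(16d)$.

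For a signal $w$, let $\Gamma(w,\tau)$ be the increment generated by $N+\hat w-\hat\tau$, where $\tau$ is identified with $(\tau,0)\in\RR^6$. The next lemma is proved in appendix \ref{AppSpread}.

\begin{lemma}\label{LemSpread}
Fix $w_0\in\RR^6$, $\delta'>0$ and $\rho\in(0,1]$. If $D=d\Lambda$ is sufficiently large, there is a random piecewise constant signal $w$, of duration $1/D$ and within $\delta'$ of $w_0$, with the following property. For every separated grid $(\tau_l)_{l\le K}$, the increments $(\Gamma(w,\tau_l))_{l\le K}$ have a joint density bounded by $D^{CDK}$. The constant $C$ is absolute.
\end{lemma}

Let $b=\lfloor c(L/\log^4L)^{\gamma_k}\rfloor$ be the number of bits, where $c\le1$ will be small. For a large constant $C_0$, which depends only on $n$, define $\Lambda_0=\lceil\log L\rceil$ and, for $1\le j\le k$,
\[
d_j=\big\lceil (b/\Lambda_{j-1})^{1/4}\big\rceil,\qquad D_j=2d_j\Lambda_{j-1},\qquad \Lambda_j=\big\lceil C_0D_j\log D_j+3b/d_j^3\big\rceil .
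\]
The sequence $\Lambda_j$ increases. As long as $\Lambda_{j-1}\le b$, we have $\Lambda_j\le Cb^{1/4}\Lambda_{j-1}^{3/4}\log L$. By induction, for small $c$ and large $L$,
\begin{equation}\label{EqLevels}
\Lambda_j\le C\,b^{1-(3/4)^j}\log^4L\le L/2\le b\qquad(0\le j\le k).
\end{equation}

We now define a probability $\pi_i$ on the inputs $p_i$. Different slots are independent, and each slot has two independent parts.
\begin{itemize}
\item On the first half of the slot, we add to the constant record a combination $\sum_{a=1}^9\zeta_av_a(t)$, with $\zeta$ uniform in a small fixed cube centered at $0$. The $v_a$ are piecewise constant, and their first-order effects on the increment are independent.
\item The second half contains $k$ disjoint windows. In window $j$, the record is the reference bias plus an independent signal from lemma \ref{LemSpread}. We take $d=d_j$, $\Lambda=2\Lambda_{j-1}$, $\delta'=\delta/2$, and $w_0$ equal to the true reference signal. Outside the windows the record is unchanged.
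\end{itemize}
The $v_a$ exist for the following reason. For a constant generator $U$, the first-order effect of a variation $v$ is $\int e^{t\ad U}\hat v(t)\,dt$. These vectors span a space containing $\hat w$ and $[U,\hat w]$ for every $w\in\RR^6$. This space is $\mathfrak g$, because the bracket with $N$ sends the velocity directions to the position directions.

Without the windows, and at $\tau=0$, the map from the parameters $\zeta$ to $\Phi_i$ is a diffeomorphism onto a neighborhood of the reference value. The windows have length at most $1/\Lambda_0$, which tends to zero. So, for small $\rho$ and large $L$, the actual map is uniformly $C^1$-close to this one. Therefore there is a fixed neighborhood $\mathcal V\subset\mathcal G$ of the reference value such that, for every $\tau\in T$,
\begin{equation}\label{EqDens}
\text{the density of $\Phi_i(p_i,\tau)$ under $\pi_i$ is at most $C$ on $\mathcal G$ and at least $1/C$ on $\mathcal V$.}
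\end{equation}

\begin{lemma}\label{LemSmall}
Let $1\le j\le k$. Let $\Sigma\subset T\times\mathcal G$ be measurable, and suppose that each section $\Sigma_\tau$ has volume at most $2^{-\Lambda_j}$. Put $T_p=\{\tau:\Phi_i(p,\tau)\in\Sigma_\tau\}$. Then
\[
\pi_i\{p:\ |T_p|\ge2^{-2\Lambda_{j-1}}\}\le2^{-3b}.
\]
\end{lemma}

\begin{proof}
Write $\theta=2^{-2\Lambda_{j-1}}$, $d=d_j$, $D=D_j$ and $K=d^3$. Fix a separated grid, and condition on everything except window $j$ of each slot. Each component of $\Phi_i(p,\tau_l)$ is the increment of one such window, multiplied on both sides by fixed matrices. This preserves volume. By lemma \ref{LemSpread}, the probability that the whole grid lies in $T_p$ is at most $(D^{CnD}2^{-\Lambda_j})^K$.

Now fix $p$ with $|T_p|\ge\theta$, and draw a grid with independent uniform coordinates. We use normalized measures on segments and squares. The values $x$ for which the section of $T_p$ has measure at least $\theta/2$ form a set of measure at least $\theta/2$. For each such $x$, the values $y$ for which the section over $(x,y)$ has measure at least $\theta/4$ form a set of measure at least $\theta/4$.

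Draw the coordinates one after another, first the $x_i$, then the $y_{ij}$, then the $z_{ijl}$. Separation from the earlier siblings excludes a set of measure at most $\theta/8$ each time. There are at most $3K$ coordinates. So the grid is separated and lies in $T_p$ with probability at least $(\theta/8)^{3K}$. By Fubini's theorem,
\[
\pi_i\{|T_p|\ge\theta\}\le\big((8/\theta)^3D^{CnD}2^{-\Lambda_j}\big)^K\le2^{-3b},
\]
provided that $C_0$ is large.
\end{proof}

\subsection{What each message can reveal}

Draw $(\tau,g)$ uniformly in $T\times\mathcal V$. Then draw $p_1$ and $p_2$ independently, with $p_i$ distributed according to $\pi_i$ conditioned on $\Phi_i(p_i,\tau)=g$. Equation (\ref{EqMatch}) holds almost surely. We show that every deterministic protocol with at most $b$ bits succeeds with probability $o(1)$ on these scenarios. The claim for randomized protocols follows by averaging.

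For a set $\mathcal P$ of inputs of player $i$ with $\pi_i(\mathcal P)>0$, let $f_{\mathcal P}(\tau,\cdot)$ be the density of $\Phi_i(p_i,\tau)$ under $\pi_i(\,\cdot\,|\,\mathcal P)$. By Bayes' rule and (\ref{EqDens}),
\[
\Pr(p_1\in\mathcal P\mid\tau,g)\le C\,\pi_1(\mathcal P)f_{\mathcal P}(\tau,g).
\]
Again by (\ref{EqDens}), the law of $(\tau,p_2)$ is at most $C\,d\tau\,d\pi_2$. Hence, for every event $E$ concerning $(\tau,p_2)$,
\begin{equation}\label{EqBayes}
\Pr\big(p_1\in\mathcal P,\ (\tau,p_2)\in E\big)\le C\,\pi_1(\mathcal P)\int_Ef_{\mathcal P}\big(\tau,\Phi_2(p_2,\tau)\big)\,d\tau\,d\pi_2 .
\end{equation}
The same holds with the players exchanged.

The pairs of inputs that produce a given sequence of $j$ messages form a product $\mathcal P_1\times\mathcal P_2$. There are at most $2^b$ such products, and they partition the set of all pairs. Those of measure zero can be ignored.

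Let player $i$ be the sender of message $j$. We say that stage $j$ is \emph{good} if $f_{\mathcal P_i}(\tau,g)\le2^{\Lambda_j}$ for the product that actually occurs. At stage $0$ we let $i$ be the receiver of the first message. This stage is good by (\ref{EqDens}).

Suppose that player 2 sends message $j$; the other case is symmetric. This message does not change $\mathcal P_1$. So, if stage $j-1$ is good, then $f_{\mathcal P_1}(\tau,g)\le2^{\Lambda_{j-1}}$. The set $\Sigma=\{f_{\mathcal P_2}>2^{\Lambda_j}\}$ has sections of volume at most $2^{-\Lambda_j}$. By (\ref{EqBayes}) and lemma \ref{LemSmall}, the probability that this product occurs, that stage $j-1$ is good and that stage $j$ is not, is at most
\[
C\,\pi_1(\mathcal P_1)\,2^{\Lambda_{j-1}}\int_{\mathcal P_2}|T_{p_2}|\,d\pi_2
\le C\,\pi_1(\mathcal P_1)\,2^{\Lambda_{j-1}}\big(\pi_2(\mathcal P_2)2^{-2\Lambda_{j-1}}+2^{-3b}\big).
\]
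The sum over all products is at most $C(2^{-\Lambda_{j-1}}+2^{\Lambda_{j-1}-2b})\le 2C/L$. Thus stage $k$ is good with probability $1-o(1)$.

Finally, suppose that player 2 announces the result; again the other case is symmetric. On each product the result depends only on $p_2$. By (\ref{EqSlab}), it is correct for a set of $\tau$ of measure at most $C2^{-L}$. By (\ref{EqBayes}), the probability that stage $k$ is good and the result is correct is at most
\[
\sum C\,\pi_1(\mathcal P_1)\pi_2(\mathcal P_2)\,2^{\Lambda_k-L}\le C\,2^{-L/2},
\]
where we used (\ref{EqLevels}). This proves theorem \ref{ThmCost}(a).

\subsection{A single agent with point features}

The same argument applies to the problem studied in \cite{TRO12,IJCV14,Kai17}.

\begin{corollary}
Consider one agent with an unknown constant gyroscope bias, which measures the bearings of finitely many static features, at unknown positions, in finitely many frames. Near any scenario, no closed form gives a component of the gyroscope bias or the distance to a feature.
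\end{corollary}

\begin{proof}
Regard the ground as agent 1, with a known record and no bias, and include the feature positions in the state. Divide the record by time and put the slots of both players in $u^2$. Write $\Gamma^2_j=\Gamma'_j\Gamma''_j$ for the two halves of each interval.

Add $\tau$ to the gyroscope bias, and multiply the positions of the features and of the agent at the frames by $1+\tau_x$. The images do not change. Equation (\ref{EqIncr}) takes the form (\ref{EqMatch}), with
\[
\Phi_1=\big(S_j(\tau)\Gamma'_j\big)_j,\qquad \Phi_2=\big(\Gamma^1_jS_{j+1}(\tau)(\Gamma''_j)^{-1}\big)_j .
\]
Since inversion preserves volume, the proof of the lower bound and the reduction of section \ref{SubReduce} are unchanged.
\end{proof}

\section{Estimating the gyroscope biases with $k$ messages}\label{SecUpper}

We prove theorem \ref{ThmCost}(b). Let $Y(X)$ be the frame data predicted by a state $X$ from the actual records. By regularity, for small $\delta$, any two states of the neighborhood satisfy
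\begin{equation}\label{EqCond}
|X-X'|\le C\,|Y(X)-Y(X')|,
\end{equation}
uniformly over the records of the neighborhood.

Set $b=L^{\gamma_k}$ and $L_j=b^{1-(3/4)^j}$, so that $L_0=1$ and $L_k=L$. Suppose that the sender of message $j$ knows its gyroscope bias within $2^{-L_{j-1}}$, through an estimate that has $O(L_{j-1})$ bits. For $j=1$, a rounded value of the bias at the center of the neighborhood will do.

The sender's increments are affine in its accelerometer bias. They are entire functions of the three components of its gyroscope bias, uniformly bounded on the unit complex polydisc around the estimate. By Cauchy's estimates, Taylor polynomials of degree $O(L_j/L_{j-1})$ approximate them within $\varepsilon2^{-L_j}$ on the ball of radius $2^{-L_{j-1}}$, for any fixed $\varepsilon>0$. The sender transmits its estimate and the coefficients of these polynomials, each with $O(L_j)$ bits. The length of the message is
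\[
O\big(L_j\,(L_j/L_{j-1})^3\big)=O(b).
\]

The receiver can now evaluate $Y$ within $C\varepsilon2^{-L_j}$ at all states of the neighborhood for which the sender's gyroscope bias lies in that ball. The true state is one of them. The receiver selects the one that best fits $y$. By (\ref{EqCond}), for small $\varepsilon$ it obtains $X$ within $2^{-L_j-1}$, and within $2^{-L_j}$ after rounding. This completes the induction. If the gyroscope biases are known, polynomials of degree zero suffice, and one message of $O(L)$ bits is enough.

Both parts of theorem \ref{ThmCost} apply when $r=0$ and the scenario is regular. Such scenarios exist for all three camera configurations. Indeed, for a generic smooth motion, the solution of section \ref{SecCFS} is a smooth left inverse of the map from $X$ to the frame data of order $r^*$. So every nonzero variation of $X$ changes the camera output to first order at some instant, and finitely many instants give rank $21$.

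\section{Conclusion}

We determined when the $21$ observable quantities of the two-agent problem can be obtained exactly in closed form. For generic motion and sufficiently many frames, the necessary and sufficient number of derivatives of the bearing is:
\begin{itemize}
\item one, with two synchronized cameras;
\item four, with a single camera;
\item nine, with a linear camera.
\end{itemize}
With bearings alone, the iterative treatment of the gyroscope bias in \cite{Kai17,M18} cannot be replaced by any exact closed form. Near a regular scenario, the exponent of the number of bits needed with $k$ messages is $4^k/(4^k-3^k)$.

The lower bound is asymptotic in the accuracy and concerns records in continuous time. It does not say that approximate formulas are inaccurate at the noise level of a given sensor, and it does not apply at a fixed sampling rate, where all samples can be sent. The behavior of (\ref{EqTwo}) with noisy bearing rates remains to be studied.

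\appendix

\section{Rank computations}\label{AppRank}

We prove lemma \ref{LemRank}. For $r=0$, each camera map is clearly a submersion, and this settles the case of two cameras. For the other cameras the relevant minors are rational functions, so it suffices to give examples.

Place the frame at $t=0$, and use the non-rotating axes that coincide with those of agent 1 at that time. Let $M_i(t)$ be the attitude of agent $i$ in these axes, and let $\xi=M_1R$. Define $\beta$ by $\ddot\beta=M_2A^2$ and $\beta(0)=\dot\beta(0)=0$. Then $M_1A^1=\ddot\beta-\ddot\xi$. The curves $\xi,\beta,M_1,M_2$ can be chosen freely, subject to these initial conditions and to $M_1(0)=I$.

We describe a variation of $R(t)$ by $z=M_1\,\delta R(t)$. The variations of $S$ give
\begin{equation}\label{EqVarS}
z=c_0+tc_1+c_2\times\beta,\qquad c_0,c_1,c_2\in\RR^3 .
\end{equation}
A constant variation $e=(e^1,e^2)$ of the angular speeds rotates $M_i$ by $\theta_i(t)=\int_0^tM_ie^i$. It gives
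\begin{equation}\label{EqVarB}
z=\chi-\theta_1\times\xi,\qquad \ddot\chi=\theta_2\times\ddot\beta-\theta_1\times(\ddot\beta-\ddot\xi),\qquad\chi(0)=\dot\chi(0)=0 .
\end{equation}
The determinant of the ten vectors in (ii) is linear in $e$. So the vectors $e$ for which it vanishes identically form a subspace $\mathcal K\subset\RR^6$. We must show that $\mathcal K=0$.

\subsection{Single camera}

Take $M_1=M_2=I$, $\xi=(t^2,0,1)$ and $\beta=(t^3,0,t^2+t^4)$. The variation of $h$ is $(z_x-t^2z_z,\ z_y)$. Modulo $t^5$, the variations (\ref{EqVarS}) span the pairs whose first entry is arbitrary and whose second entry is a combination of
\[
1,\quad t,\quad t^3,\quad t^2+t^4 .
\]
This space has dimension $9$. Modulo $t^4$ it contains all pairs, which proves (i).

For $e=(0,e_z)$, equation (\ref{EqVarB}) gives $z_y=t^4/2$. For $e=(e_z,0)$ it gives $z_y=-2t^3/3-t^4/2$. Neither is a combination of the four functions above. Rotating the frame of either agent shows that $\mathcal K$ is invariant under independent rotations of $e^1$ and $e^2$. If it were nonzero, it would contain $\RR^3\times0$ or $0\times\RR^3$. Hence $\mathcal K=0$.

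\subsection{Linear camera}

Take
\[
\nu=(1,t^2,t^4),\qquad q=(-t^6-t^9-t^{12},\ t^4+t^7,\ t^8),\qquad\beta=\frac{\nu\times q}{|\nu|^2}=t^4e_z+O(t^5).
\]
Then $\nu\cdot q=0$ and $\beta\times\nu=q$. Choose $\xi(t)\perp\nu(t)$ with $\xi(0)=e_y+e_z$, choose $M_1$ with $M_1e_y\perp\nu$, and let $M_2=I$. The variation of $h$ is $\nu\cdot z$ times a nonvanishing function, which does not affect independence modulo a power of $t$. Modulo $t^{10}$, the variations (\ref{EqVarS}) span
\[
1,\ t,\ \dots,\ t^5,\quad t^6+t^9,\quad t^7,\quad t^8 .
\]
This proves (i). The span is the kernel of the functional $\ell$ that takes the coefficient of $t^9$ minus the coefficient of $t^6$.

The space $\mathcal K$ is invariant under rotations of $e^1$ about $e_y$ and under all rotations of $e^2$. The three irreducible summands of this action are inequivalent. So a nonzero $\mathcal K$ contains $(e_y,0)$, $(e_z,0)$ or $(0,e_x)$. We change the attitudes while keeping $\xi,\beta,\nu$ fixed:
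\begin{itemize}
\item Replace $M_1$ by $\exp(t^8[\nu]_\times)M_1$. For $e^1=e_y$ and $e^1=e_z$, the leading change of $\theta_1$ is $t^9e_z/9$ and $-t^9e_y/9$, respectively. In both cases $\nu\cdot z$ changes by $t^9/9+O(t^{10})$.
\item Replace $M_2$ by $\exp(t^4[e_z]_\times)$. For $e^2=e_x$, the leading change of $\theta_2$ is $t^5e_y/5$. Then $\nu\cdot z$ changes by $t^9/30+O(t^{10})$.
\end{itemize}
In each case $\ell(\nu\cdot z)$ is nonzero before or after the change. Hence $\mathcal K=0$.

\section{Increments at many biases}\label{AppSpread}

We prove lemma \ref{LemSpread}. All estimates hold for large $D$. Note that $d,\Lambda\le D$ and $K\le D^3$. We use two inequalities for real polynomials $P$ of degree at most $q$:
\begin{itemize}
\item Markov's inequality: on an interval of length $s$, $\max|P'|\le(2q^2/s)\max|P|$.
\item The Brudnyi--Ganzburg inequality \cite{BG73}: if $E$ is a measurable subset of a convex body $Q\subset\RR^m$ and occupies a fraction $\lambda>0$ of its volume, then $\sup_Q|P|\le(4m/\lambda)^q\sup_E|P|$.
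\end{itemize}

\subsection{Brackets generate polynomials in the bias}

Let $e_1,\dots,e_6$ be the standard basis of $\RR^6$, and put $w_a=w_0+\frac{\delta'}2e_a$. The seven operators
\[
\mathcal A_a(\tau)=\ad(N+\hat w_a-\hat\tau),\qquad 0\le a\le 6,
\]
act on polynomial maps from $\RR^3$ to $\mathfrak g$. A \emph{word} is a product of these operators. Their span contains $J_a=\ad\hat e_a$ and $\mathcal D=\ad(N-\hat\tau)$. In this paragraph, $\tau^{(b)}$ denotes the $b$th coordinate of $\tau$. For $\{a,b,c\}=\{1,2,3\}$ we have, on $\mathfrak g$,
\[
[J_b,[J_a,\mathcal D]]=-\tau^{(b)}J_a,\qquad [J_c,\tau^{(b)}J_a]=\pm\tau^{(b)}J_b,\qquad J_1^2+J_2^2+J_3^2=-2 .
\]
So multiplication by $\tau^{(b)}$ is a combination of words of length at most $5$. Also $\ad N=\mathcal D+\sum_b\tau^{(b)}J_b$ is a combination of words of length at most $4$. It sends $\hat e_4,\hat e_5,\hat e_6$ to the three remaining directions of $\mathfrak g$. Hence a monomial of degree at most $3d-3$, times a basis vector of $\mathfrak g$, is a combination of terms $W\hat e_a$. The words $W$ have length at most $15d$, and the coefficients have total absolute value at most $C^d$.

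For a point of a separated grid, multiply the three univariate Lagrange polynomials defined by its coordinates and their siblings. The product equals $1$ at this point and $0$ at the others. Its degree is $3d-3$, and its coefficients have total absolute value at most $(32d\,2^\Lambda/\rho)^{3d}$.

A unit covector $\alpha=(\alpha_l)\in(\mathfrak g^*)^K$ has a coordinate of size at least $(9K)^{-1/2}$. Using the Lagrange polynomial of the corresponding point, we find a word $W$ of length at most $15D$ and an index $a$ such that
\begin{equation}\label{EqWord}
\Big|\sum_l\alpha_l\big(W(\tau_l)\hat e_a\big)\Big|\ge D^{-4D}.
\end{equation}

\subsection{One signal for all grids}

A \emph{block} is a signal with $m=105D$ constant pieces, which takes the values $w_0,\dots,w_6$ cyclically. The durations $s_1,\dots,s_m$ are independent and uniform in $[0,s]$, where $s=D^{-20}$. The adjoint action of its increment is the ordered product of the corresponding operators $\exp(s_i\mathcal A_{a_i})$.

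Fix a separated grid and a unit covector $\alpha$, and take $W$ and $a$ from (\ref{EqWord}). Define
\[
\psi(s_1,\dots,s_m)=\sum_l\alpha_l\big(\Ad_{\Gamma(\mathrm{block},\tau_l)}\hat e_a\big),
\]
and let $P$ be its Taylor polynomial at $0$ of degree $q=30D$. The block has $15D$ cycles, so the letters of $W$ can be taken from successive cycles. Thus the sum in (\ref{EqWord}) is a mixed partial derivative of $P$ at $0$, of order at most $15D$. Markov's inequality gives
\[
\max_{[0,s]^m}|P|\ge D^{-4D}\big(s/(2q^2)\big)^{15D}\ge D^{-335D}.
\]
By the Brudnyi--Ganzburg inequality, $|P|\ge D^{-366D}$ with probability at least $1/2$. The part of $\psi$ of degree $i$ is bounded by $C\sqrt K(Cms)^i$, so $|\psi-P|\le D^{-500D}$. Therefore $|\psi|\ge D^{-367D}$ with probability at least $1/2$.

Put $\eta=D^{-400D}$, and concatenate $D^5$ independent blocks. Their total duration is at most $105D^{-14}$. Let $\Gamma_{il}$ be the increment at $\tau_l$ from the start to the end of block $i$. The operators $\Ad_{\Gamma_{il}}$ and their inverses have norm at most $2$.

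Conditionally on the first $i-1$ blocks, apply the previous paragraph to the covector $(\alpha_l\circ\Ad_{\Gamma_{i-1,l}})_l$, after normalizing it. This shows that
\begin{equation}\label{EqMax}
\max_{i,a}\Big|\sum_l\alpha_l\big(\Ad_{\Gamma_{il}}\hat e_a\big)\Big|\ge2\eta
\end{equation}
fails with probability at most $2^{-D^5}$.

The left side of (\ref{EqMax}) is Lipschitz in the grid and in $\alpha$, with constant $D^{O(1)}$. The pairs of a separated grid and a unit covector have at most $12D^3$ bounded coordinates. They therefore admit an $\eta^2$-net with $2^{O(D^4\log D)}$ elements. By the union bound, some choice of the durations satisfies (\ref{EqMax}) on the whole net. We fix this choice.

For every separated grid and every unit covector, the maximum in (\ref{EqMax}) is then at least $\eta$. In other words, the $9K\times6D^5$ matrix $\mathcal J$ with columns $(\Ad_{\Gamma_{il}}\hat e_a)_l$ has smallest singular value at least $\eta$.

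\subsection{A small random perturbation}

Extend the signal by $w_0$ to duration $1/D$. On the interval of length $\eta^2$ that follows the end of block $i$, add a constant $v_i\in\RR^6$. Let $v=(v_i)$ be uniform in $[-\eta^5,\eta^5]^{6D^5}$. The resulting signal $w^v$ is within $\delta'$ of $w_0$.

For a separated grid, consider the map
\[
\Psi(v)=\Big(\exp^{-1}\big(\Gamma(w^v,\tau_l)\,\Gamma(w^0,\tau_l)^{-1}\big)\Big)_{l\le K}\in\mathfrak g^K .
\]
Its differential at $0$ is $\eta^2\mathcal J$, up to entries of size $O(\eta^4)$. Its second partial derivatives are bounded by a constant.

Choose $9K$ columns of $\mathcal J$ whose determinant is maximal in absolute value. By Cramer's rule, every other column is a combination of them with coefficients of absolute value at most $1$. So the smallest singular value of the chosen submatrix is at least $\eta D^{-O(1)}$. The corresponding square block of $d\Psi(0)$ then has smallest singular value at least $2\eta^4$. Over the cube, this block varies by at most $D^{O(1)}\eta^5\le\eta^4$ in norm.

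Consequently, when the other coordinates of $v$ are fixed, $\Psi$ is injective in the chosen coordinates and its Jacobian is at least $\eta^{36K}$. The conditional density of the increments is thus at most
\[
C^K(2\eta^5)^{-9K}\eta^{-36K}\le\eta^{-82K}.
\]
Averaging over the other coordinates proves lemma \ref{LemSpread}.

\end{document}
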